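# Separation rates for statistical tests that an integral curve reaches a region

Claude

*Autonomous unpublished manuscript*

**Abstract:** A vector field $(1,f)$ in $\mathbb R^d$, with $f$ in a known Hölder ball of order $s>0$, is observed with noise of bounded variance at Poisson points of intensity $n$. We construct a test of the hypothesis that an integral curve from a given point reaches a given region by time $T$. Its level is guaranteed for all $n,T\ge1$, even if integral curves are not unique. At smooth fields whose flow has bounded distortion, it excludes every region whose distance from the curve exceeds a constant multiple of
$$T\max\big\{(nT)^{-s/(2s+d-1)},\ n^{-s/(s+d)}\big\}.$$
For Gaussian noise this order is optimal at each such field if $d\ge3$, and optimal up to a logarithmic factor if $d=2$. In this setting, for $d\ge3$, a curve is surrounded by a cone of uncertainty whose angle remains of order $n^{-s/(s+d)}$ however long the curve is. In the plane, the cone around a straight line of a constant field closes.

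*Keywords and phrases:* integral curves, separation rates, confidence tubes, unpredictable paths, diffusion tensor imaging.

Let $d\ge2$ and $m=d-1$, and write the points of $\mathbb R^d$ as $x=(t,y)$ with $y\in\mathbb R^m$. We consider a vector field $v=(1,f)$, where $f:\mathbb R^d\to\mathbb R^m$ is unknown. The data are pairs $(X_i,V_i)$ with
$$V_i=f(X_i)+\zeta_i. \tag{1}$$
An integral curve of $v$ from the origin has the form $x(t)=(t,y(t))$, where
$$\dot y(t)=f(t,y(t)),\qquad y(0)=0. \tag{2}$$
Any field with a positive first coordinate takes this form after a change of speed. Given a closed set $\Gamma\subset\mathbb R^d$ and a horizon $T$, we want to test
$$H(\Gamma):\quad\text{some solution of (2) satisfies } x(t)\in\Gamma \text{ for some } t\in[0,T].$$
In diffusion tensor imaging, $H(\Gamma)$ says that a neural fiber connects a seed point to a region of the brain.

Koltchinskii, Sakhanenko and Cai [10] proved a functional central limit theorem for the integral curve of a kernel estimate of the field. Koltchinskii and Sakhanenko [9] studied the limit laws of the shortest distance from this curve to $\Gamma$, on which tests of $H(\Gamma)$ can be based. For twice differentiable fields and fixed $T$, such tests resolve distances of order $n^{-2/(d+3)}$.

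We ask how far a region must be from the curve before *any* valid test can exclude it, and how this distance grows with the length of the curve. For parallel fibers of smoothness $s$, the Gaussian approximation with bandwidth $h$ suggests the answer
$$\min_h\Big\{\sqrt{T/(nh^{d-1})}+Th^s\Big\}\asymp T(nT)^{-s/(2s+d-1)}.$$
We show that this is correct only up to the critical length $\ell_n$ below. Under the assumptions that follow, the answer for $d\ge3$ and Gaussian noise is $\rho_n(T)$, where
$$\ell_n:=n^{\frac{s-1}{s+d}},\qquad 
\rho_n(T):=\begin{cases}T\,(nT)^{-s/(2s+d-1)},& T\le \ell_n,\\[2pt] T\,n^{-s/(s+d)},& T\ge\ell_n.\end{cases} \tag{3}$$

Let $\mathcal F(s,L)$ be the set of functions whose derivatives of orders $0,\dots,\lceil s\rceil-1$ are bounded in norm by $L$, those of the highest order being Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Throughout, $n\ge1$, $T\ge1$, $\alpha,\beta\in(0,1)$, and the following conditions hold with known $s,L,\sigma$.

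(A1) The points $X_i$ form a Poisson process of intensity $n$ in $\mathbb R^d$.

(A2) Given these points, the errors $\zeta_i$ are independent. The conditional law of $\zeta_i$ depends only on $X_i$, has mean zero, and has second moment at most $\sigma^2$.

(A3) $f\in\mathcal F(s,L)$.

A test has level $\alpha$ if it rejects with probability at most $\alpha$ at every $f\in\mathcal F(s,L)$ satisfying $H(\Gamma)$. Power is evaluated at a field $f_0$ with flow $\Phi_t$, so that $\Phi_t(z)$ is the solution at time $t$ started from $z$. We put $y_0(t)=\Phi_t(0)$. We say that $f_0$ has *bounded distortion* if the next condition holds.

(A4) $f_0\in\mathcal F(s,L/2)$, and $(t,z)\mapsto(t,\Phi_t(z))$ is a diffeomorphism of $[0,T]\times\mathbb R^m$. The derivatives of orders $1,\dots,d+\lceil s\rceil+4$ of this map and of its inverse are bounded by $\Lambda$.

For fixed $T$, every $f_0\in\mathcal F(s,L/2)$ with this many bounded derivatives satisfies (A4) for some $\Lambda$. When $T$ grows and $\Lambda$ is fixed, (A4) describes a bundle of fibers that may bend, narrow and widen, but can be straightened by a change of coordinates with bounded derivatives. It excludes, for instance, exponential divergence of neighboring fibers. Our test uses neither $f_0$ nor $\Lambda$.

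To define the test, set
$$\ell=\min(T,\ell_n),\quad h=(n\ell)^{-1/(2s+m)},\quad \varepsilon=h^s,\quad r=\ell\varepsilon,\quad \delta=\frac1{n\ell}.$$
Then $\rho_n(T)=\varepsilon T$. Fix $C^\infty$ functions $K$ and $\phi$ on $\mathbb R^m$, supported in the unit ball and with integral one. We require that the moments of $K$ of orders $1,\dots,\lceil s\rceil-1$ vanish, that $\phi\ge0$, and that $\phi(0)=1$. For a smooth function $F$ write
$$|F|_k(u)=\sum_{i=0}^k\|F^{(i)}(u)\|,\qquad |F|_{k,R}(u)=\sup_{|u'-u|\le R}|F|_k(u'),$$
where $\|F^{(i)}\|$ is the operator norm of the $i$th derivative.

Let $t_j=j/n$, and call $(t_{j-1},t_j]\times\mathbb R^m$ the $j$th slice. Let $Y_i$ denote the last $m$ coordinates of $X_i$. A point $X_i$ is *retained* if $|Y_i-Y_{i'}|>2h$ for every other point $X_{i'}$ of its slice. The retention probability is $\pi_h=\exp(-\mathrm{vol}\,B(0,2h))$, the ball being taken in $\mathbb R^m$. We measure transversal positions in units of $r$, writing $u=y/r$. The displacement across the $j$th slice is estimated by
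$$b_j(u)=\frac{\varepsilon}{\pi_h}\sum_i K\Big(\frac{ru-Y_i}{h}\Big)V_i\,1\{|V_i|\le c_0/\varepsilon\},$$
where the sum is over the retained points of that slice. The constant $c_0>0$ is fixed so small that $c_0\sup|K|_1\le\pi_1/2$.

Starting from $p_0=\phi$, define
$$p_j(u)=p_{j-1}\big(u-b_j(u)\big)+A\big(\delta+|b_j(u)|^2\big)\,q_{j-1}(u),\qquad q_{j-1}=\phi*|p_{j-1}|_{2,L+2}, \tag{4}$$
where $A$ is a constant. The first term transports $p_{j-1}$ along the estimated field. The second adds mass in proportion to the local size and roughness of $p_{j-1}$. Each $p_j$ is smooth, nonnegative and compactly supported. We shall see that $\min\{1,p_j(y/r)\}$ is a valid $p$-value for the hypothesis that a solution of (2) passes through $(t_j,y)$. Define the tube
$$\mathcal C=\Big\{(t,y):\ 0\le t\le T,\ \ \mathrm{dist}\big(y/r,\{p_{\lfloor nt\rfloor}\ge\alpha\}\big)\le L\Big\},$$
and reject $H(\Gamma)$ when $\mathcal C\cap\Gamma=\emptyset$.

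**Theorem 1.** *Assume (A1–3). The constant $A$ can be chosen, depending only on $d,s,L,\sigma$ and the fixed functions $K,\phi$, so that the following statements hold.*

*(a) For every $f\in\mathcal F(s,L)$ and every solution of (2),*
$$\mathbb P_f\{x(t)\in\mathcal C\text{ for all }t\in[0,T]\}\ge1-\alpha .$$
*In particular, the test has level $\alpha$ for every $\Gamma$.*

*(b) If $f_0$ satisfies (A4), then with $\mathbb P_{f_0}$-probability at least $1-\beta$,*
$$|y-y_0(t)|\le C\varepsilon\Big(t+\ell\log\frac e{\alpha\beta}\Big)\quad\text{for all }(t,y)\in\mathcal C .$$
*Here $C$ depends only on $\Lambda$ and the quantities that determine $A$. On this event the test rejects $H(\Gamma)$ for every $\Gamma$ whose distance from the curve $\{(t,y_0(t)):0\le t\le T\}$ exceeds $C\rho_n(T)\log(e/(\alpha\beta))$.*

For $T\ge\ell_n$ the recursion (4) does not depend on $T$. Hence (a) and the displayed bound in (b) also hold with $T=\infty$.

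The matching lower bound holds at each field of bounded distortion, even for tests designed with knowledge of that field.

**Theorem 2.** *Assume (A1–3), with errors distributed as $\mathcal N(0,\Sigma)$ for a nonsingular $\Sigma$. Let $f_0$ satisfy (A4). There is $c>0$, depending only on $d,s,L,\Lambda,\Sigma,\beta$, with the following property. Suppose that $\Gamma$ contains a point $(T,y_*)$ such that*
$$|y_*-y_0(T)|\le\begin{cases}c\,\rho_n(T),& d\ge3,\\ c\,\rho_n(T)/\log^2(2+T/\ell_n),& d=2.\end{cases}$$
*Then every test of $H(\Gamma)$ of level $\alpha$ has power at most $\alpha+\beta$ at $f_0$.*

Some loss is unavoidable in Theorem 2 when $d=2$, as the next result shows. We do not determine its exact order.

**Theorem 3.** *Assume (A1–3) and $d=2$. Fix $n$ and $\eta>0$, and let $\Gamma_T=\{(t,y):|y|\ge\eta T\}$. There are tests of $H(\Gamma_T)$ whose level tends to $0$ and whose power at $f_0=0$ tends to $1$ as $T\to\infty$.*

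Here are some consequences and complements.

- *Distances.* The number $\mathrm{dist}(\mathcal C,\Gamma)$ is a lower confidence bound for $\min_{t\le T}\mathrm{dist}(x(t),\Gamma)$, the quantity studied in [9]. It is valid in finite samples and for all $\Gamma$ at once. Under (A4), with probability at least $1-\beta$, it falls short by at most $C\rho_n(T)\log(e/(\alpha\beta))$.

- *Long fibers.* Take $d=3$, $s=2$ and Gaussian noise, and assume (A4). The critical distance is of order $T^{2/3}n^{-1/3}$ for $T\le n^{1/5}$ and of order $Tn^{-2/5}$ afterwards. Apply Theorem 2 to one-point sets $\Gamma$. It shows that a confidence set for $y(T)$ that is valid over $\mathcal F(s,L)$ contains each point of a ball of radius $c\rho_n(T)$ with $\mathbb P_{f_0}$-probability at least $1-\alpha-\beta$. Sets of the size suggested by the Gaussian approximation therefore cannot be valid when $T\gg n^{1/5}$.

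- *Fields that are not Lipschitz.* If $s<1$, then $\ell_n\le1$, so the second case of (3) applies already at a fixed horizon. For $d\ge3$ and Gaussian noise, the critical distance at a field satisfying (A4) is then of order $n^{-s/(s+d)}$. This is polynomially larger than $n^{-s/(2s+d-1)}$. The loss is not caused by nonuniqueness, because all fields used to prove Theorem 2 have unique integral curves on $[0,T]$.

- *Two-point arguments miss the second case.* Let $f_0=0$. Smoothing with $K$ and optimizing the bandwidth gives $\int|f(t,y)|^2dy\ge c\sup_y|f(t,y)|^{2+m/s}$ for $f\in\mathcal F(s,L)$. By Jensen's inequality, $|y(T)|\ge\rho$ then forces $n\int|f|^2\ge cnT(\rho/T)^{2+m/s}$. For Gaussian noise, a single alternative at bounded Kullback–Leibler distance can thus move the curve by only $O(T(nT)^{-s/(2s+m)})$. For linear functionals on convex classes, by contrast, two-point bounds determine the length of confidence intervals (Cai and Low [4]).

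- *Fixed sample size.* Suppose that there are $N$ independent uniform points in a bounded set $G$, and that $f=0$ outside $G$. Keep a Poisson number of them, with mean $N/2$. Add artificial Poisson points of the same intensity outside $G$, with responses zero. Theorem 1 then applies with $n=N/(2\,\mathrm{vol}\,G)$, provided this is at least one, and $e^{-cN}$ is added to the error probabilities.

- *Unknown speed.* Let $v=(v_1,v_\perp)$ lie in a known Hölder ball of order $s$, with $v_1\ge\gamma$ for a known $\gamma>0$. Suppose that all coordinates are observed with Gaussian noise, and that $v$ is known outside a cube whose side is at most polynomial in $n$. Half of the sample gives a bounded estimate $\tilde v$ with $\tilde v_1\ge\gamma$ and uniform error $O_{\mathbb P}((\log n/n)^{s/(2s+d)})$, as in [15]. On the other half use the responses
$$\frac{V_{i,\perp}}{\tilde v_1(X_i)}-\frac{\tilde v_\perp(X_i)\,(V_{i,1}-\tilde v_1(X_i))}{\tilde v_1(X_i)^2}.$$
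Their conditional bias for $f=v_\perp/v_1$ is $O(\sup|\tilde v-v|^2)=o_{\mathbb P}(\varepsilon)$. The proof of Theorem 1 uses the conditional mean only through the bound in (7) below. The theorem therefore extends to this model, with $o(1)$ added to the error probabilities as $n\to\infty$.

Sakhanenko [14] established the minimax rate for estimating a curve in the model of [10]. Recently, Oh and Sakhanenko [13] obtained bias-corrected tests of contact with a point. Confidence tubes were constructed by Chang, Hu and Mostajeran [5] on manifolds, and by Arias-Castro and Qiao [2] for gradient lines of a density. These results are asymptotic and concern a fixed horizon and fields with at least two derivatives, where the second case of (3) does not arise.

The proof of Theorem 2 adapts the second moment argument of Arias-Castro, Candès, Helgason and Zeitouni [1] for detecting a path in a lattice. That argument rests on the unpredictable paths of Benjamini, Pemantle and Peres [3], and our multiscale paths are modeled on those of Häggström and Mossel [8]. In the present problem the hidden path must be an integral curve of the signal that it carries. This ties its speed to the size of the signal and produces the exponent $s/(s+d)$: a perturbation of size $h^s$ moves the curve across a tube of radius $h$ in time $h^{1-s}$, and the information collected in that time is $nh^{s+d}$. The quadratic statistic in the proof of Theorem 3 follows an idea of Lacoin [11], used for path detection by Chatterjee and Zeitouni [6]. The linear growth in Theorem 1(b) is analogous to the dispersion bounds for stochastic flows of Cranston, Scheutzow and Steinsaltz [7]. We know of no earlier version of the recursion (4).

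In the proofs, $c$ and $C$ denote positive constants that depend only on the quantities allowed in the theorem being proved. We use Ville's inequality [16]: a nonnegative supermartingale $M_j$ satisfies $\mathbb P\{\sup_jM_j\ge\lambda\}\le\mathbb EM_0/\lambda$.

*Proof of Theorem 1.* The definitions give $r/h=(\ell/\ell_n)^{(s+d)/(2s+m)}$, so $r=h$ when $T\ge\ell_n$. In all cases,
$$r\le h\le\min(1,\ell),\qquad \delta=\varepsilon^2h^m,\qquad \frac1{nr}=\varepsilon h^m=\frac\delta\varepsilon\le\sqrt\delta\le1,\qquad n^{-\min(s,1)}\le\varepsilon. \tag{5}$$
The last inequality follows from $1/n=r\varepsilon h^m\le h^{s+1}$.

Put $k=d+2$. The random functions $b_j$ are independent. The summands in $b_j$ have disjoint supports, and $r\le h$. Hence
$$|b_j|_1\le\tfrac12,\qquad |b_j|_{k+1}\le C,\qquad \mathbb E\,|b_j|_{k+1,R}^2(u)\le C_R\,\delta . \tag{6}$$
For the last bound, note that $|b_j|_{k+1,R}^2(u)\le C\varepsilon^2\sum|V_i|^2$, the sum being over the points of the slice with $|Y_i-ru|\le(R+1)h$. This sum has expectation at most $C_Rh^m$.

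Let $\tilde f(x)$ be the conditional mean of the truncated response at $x$, and let $K_h=h^{-m}K(\cdot/h)$. The Mecke formula for Poisson processes [12] and the second moment bound in (A2) give
$$\mathbb E\,b_j(u)=\frac1r\int_{t_{j-1}}^{t_j}(K_h*\tilde f)(t,ru)\,dt,\qquad |\tilde f-f|\le C\varepsilon, \tag{7}$$
with the convolution taken in $y$. Write $\mathbb E_{j-1}$ for the conditional expectation given $b_1,\dots,b_{j-1}$.

We first prove (a). Fix a solution of (2) and put $u_j=y(t_j)/r$. These points are not random, and $|u_j-u_{j-1}|\le L\sqrt\delta$ by (5). We claim that $1/p_j(u_j)$ is a supermartingale. Let
$$\xi=u_j-b_j(u_j)-u_{j-1},\qquad \bar\xi=\xi-\mathbb E\xi .$$
By (2) and (7),
$$\mathbb E\xi=\frac1r\int_{t_{j-1}}^{t_j}\Big[f(t,y(t))-(K_h*\tilde f)(t,y(t_j))\Big]dt .$$
The moment conditions on $K$ give $|K_h*f-f|\le Ch^s$. Also $|f(t,y(t))-f(t,y(t_j))|\le Cn^{-\min(s,1)}$ on this interval. The integrand is therefore $O(\varepsilon)$. With (5) and (6), this yields
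$$|\mathbb E\xi|\le C\delta,\qquad |\xi|^2+|\bar\xi|^2\le C\big(\delta+|b_j(u_j)|^2\big),\qquad \mathbb E|\bar\xi|^2\le C\delta. \tag{8}$$

Write $p=p_{j-1}(u_{j-1})$, $g=\nabla p_{j-1}(u_{j-1})$ and $q=q_{j-1}(u_j)$. Assume inductively that $p>0$. By the definition of $q_{j-1}$, we have $|p_{j-1}|_2\le q$ on the ball $B(u_j,L+1)$. This ball contains $B(u_{j-1},1)$ and the point $u_{j-1}+\xi$. Since $|g|\le q$, Taylor's formula gives
$$0\le p_{j-1}(u_{j-1}-g/q)\le p-\frac{|g|^2}{2q},$$
so $|g|^2\le2pq$. Applying Taylor's formula in (4), we also get
$$p_j(u_j)\ge p+g\cdot\bar\xi-q|\mathbb E\xi|-\frac q2|\xi|^2+Aq\big(\delta+|b_j(u_j)|^2\big).$$
By (8), we can fix $A$ so large that the right-hand side is at least
$$p+g\cdot\bar\xi+2q|\bar\xi|^2+2q\,\mathbb E|\bar\xi|^2 .$$

Let $W=g\cdot\bar\xi/p$, $\kappa=\mathbb E_{j-1}W^2$ and $\tilde W=W/(1+\kappa)$. Then $\mathbb E_{j-1}W=0$ and $W^2\le2q|\bar\xi|^2/p$. Consequently,
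$$\frac{p_j(u_j)}p\ge1+\kappa+W+W^2\ge(1+\kappa)(1+\tilde W+\tilde W^2)>0 .$$
For real $a$ we have $(1+a+a^2)(1-a+a^2)=1+a^2+a^4\ge1$. Therefore
$$\mathbb E_{j-1}\frac p{p_j(u_j)}\le\frac{\mathbb E_{j-1}(1-\tilde W+\tilde W^2)}{1+\kappa}\le1,$$
which proves the claim. Since $p_0(u_0)=1$, Ville's inequality shows that $p_j(u_j)\ge\alpha$ for all $j$ with probability at least $1-\alpha$. Finally, $|y(t)/r-u_{\lfloor nt\rfloor}|\le L/(nr)\le L$, and (a) follows.

We now prove (b), by an energy estimate in coordinates that move with the flow of $f_0$. For $t_j\le T$ let
$$\Psi_j(z)=r^{-1}\Phi_{t_j}(rz),\qquad P_j=p_j\circ\Psi_j .$$
Since $r\le1$, the derivatives of $\Psi_j$ and $\Psi_j^{-1}$ of the orders listed in (A4) are bounded by $C$. Define
$$w(z)=\exp\sqrt{1+|z|^2},\qquad \|P\|^2=\sum_{|\mu|\le k}\int(\partial^\mu P)^2\,w\,dz .$$
The values of $w$ on a ball of fixed radius are comparable, and $k>2+m/2$. The Sobolev inequality on balls therefore gives
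$$P(z)^2w(z)\le C\|P\|^2,\qquad \int|P|_{2,R}^2\,w\,dz\le C_R\|P\|^2 . \tag{9}$$
Our aim is the inequality
$$\mathbb E_{j-1}\|P_j\|^2\le(1+C\delta)\|P_{j-1}\|^2 . \tag{10}$$

Write $P=P_{j-1}$. By (4), $P_j=P\circ\Theta+S$, where
$$\Theta=\Psi_{j-1}^{-1}\circ(\mathrm{id}-b_j)\circ\Psi_j,\qquad S=A\big(\delta+|b_j\circ\Psi_j|^2\big)\,q_{j-1}\circ\Psi_j .$$
By (6) and (A4), $\Theta$ is a diffeomorphism of $\mathbb R^m$ with $c\le\det\Theta'\le C$. It is independent of $P$. We show that $\omega=\Theta-\mathrm{id}$ satisfies, at every point,
$$|\omega|_{k+1}\le C,\qquad |\mathbb E\omega|_k\le C\delta,\qquad \mathbb E|\omega|_{k+1,R}^2\le C_R\delta . \tag{11}$$

First consider $\tilde\omega=\Psi_j-\Psi_{j-1}-b_j\circ\Psi_j$. We have
$$\Psi_j(z)-\Psi_{j-1}(z)=\frac1r\int_{t_{j-1}}^{t_j}f_0(t,\Phi_t(rz))\,dt,$$
so $|\Psi_j-\Psi_{j-1}|_{k+1}\le C/(nr)\le C\sqrt\delta$. Together with (6), this gives the first and third bounds of (11) for $\tilde\omega$. By (7), $r\,\mathbb E\tilde\omega(z)$ is the integral over $(t_{j-1},t_j]$ of
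$$\big[f_0(t,\Phi_t(rz))-f_0(t,\Phi_{t_j}(rz))\big]+(f_0-K_h*f_0)(t,\Phi_{t_j}(rz))+\big(K_h*(f_0-\tilde f_0)\big)(t,\Phi_{t_j}(rz)).$$
The derivatives in $z$ of orders $0,\dots,k$ of each term are $O(\varepsilon)$. For the first term they are $O(1/n)$. For the second, use that $f_0$ has $k+\lceil s\rceil$ bounded derivatives on $[0,T]\times\mathbb R^m$ by (A4). For the third, put the derivatives on the kernel and use $r\le h$ and (7). Thus $|\mathbb E\tilde\omega|_k\le C\varepsilon/(nr)=C\delta$, and $\tilde\omega$ satisfies (11).

Since $\Theta=\Psi_{j-1}^{-1}(\Psi_{j-1}+\tilde\omega)$, Taylor's formula gives
$$\omega=(\Psi_{j-1}')^{-1}\tilde\omega+\int_0^1(1-\lambda)\,(\Psi_{j-1}^{-1})''(\Psi_{j-1}+\lambda\tilde\omega)(\tilde\omega,\tilde\omega)\,d\lambda .$$
The matrix $(\Psi_{j-1}')^{-1}$ is not random and has $k+1$ bounded derivatives. The derivatives of the integral of orders up to $k+1$ are bounded by $C|\tilde\omega|_{k+1}^2$. Hence (11) holds for $\omega$.

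Next we estimate $\|P\circ\Theta\|$. Let $D\omega$ be the list of partial derivatives of $\omega$ of orders $1,\dots,k$. By the chain rule,
$$\partial^\mu(P\circ\Theta)=\sum_{|\nu|\le k}c_{\mu\nu}(D\omega)\,(\partial^\nu P)\circ\Theta,$$
where the $c_{\mu\nu}$ are universal polynomials with $c_{\mu\nu}(0)=1\{\mu=\nu\}$. The substitution $z'=\Theta(z)$ gives
$$\|P\circ\Theta\|^2=\sum_{\nu,\nu'}\int H_{\nu\nu'}\,\partial^\nu P\,\partial^{\nu'}P\,w\,dz',$$
where
$$H_{\nu\nu'}(z')=\frac{w(z)}{w(z')}F_{\nu\nu'}(D\omega(z)),\qquad F_{\nu\nu'}(D\omega)=\frac{\sum_{|\mu|\le k} c_{\mu\nu}(D\omega)c_{\mu\nu'}(D\omega)}{\det(I+\omega')}.$$
The function $F_{\nu\nu'}$ is smooth near zero and bounded on the set of possible values of $D\omega$. On that set it therefore differs from its first order Taylor polynomial at zero by $O(|D\omega|^2)$.

Let $R_0$ be a constant bounding $|\omega|$, and put $B=|\omega|_{k+1,R_0}(z')$. Since $z=z'-\omega(z)$, we have $|z-z'|\le B$. Hence $\omega(z)=\omega(z')+O(B^2)$ and $D\omega(z)=D\omega(z')+O(B^2)$. The first two derivatives of $\log w$ are bounded, so
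$$H_{\nu\nu'}(z')=1\{\nu=\nu'\}\big(1-\nabla\log w(z')\cdot\omega(z')\big)+F_{\nu\nu'}'(0)\,D\omega(z')+O(B^2).$$
By (11), $\mathbb EH_{\nu\nu'}(z')=1\{\nu=\nu'\}+O(\delta)$ uniformly in $z'$. It follows that
$$\mathbb E_{j-1}\|P\circ\Theta\|^2\le(1+C\delta)\|P\|^2 . \tag{12}$$

It remains to account for $S$. Putting the derivatives on $\phi$ gives $|q_{j-1}|_k\le C|p_{j-1}|_{2,L+3}$. Since $p_{j-1}=P\circ\Psi_{j-1}^{-1}$ and $|\Psi_j-\Psi_{j-1}|\le L$, there is a constant $R_1$ such that
$$|S|_k\le CQ\,|P|_{2,R_1},\qquad\text{where } Q=\delta+|b_j\circ\Psi_j|_k^2 .$$
By (6), $Q\le C$ and $\mathbb E\sup_{B(z,R_0)}Q\le C\delta$ for every $z$. Also $|P\circ\Theta|_k\le C|P|_k\circ\Theta$. Expanding the square, we obtain
$$\|P\circ\Theta+S\|^2-\|P\circ\Theta\|^2\le C\int Q\,\big(|P|_k^2\circ\Theta\big)\,w\,dz+C\int Q\,|P|_{2,R_1}^2\,w\,dz .$$
In the first integral substitute $z'=\Theta(z)$, and bound $Q(z)$ by its supremum over $B(z',R_0)$. In the second use (9). Both integrals have conditional expectation at most $C\delta\|P\|^2$. With (12), this proves (10).

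Thus $e^{-Cj\delta}\|P_j\|^2$ is a nonnegative supermartingale with initial value $\|\phi\|^2$. By Ville's inequality and (9), with probability at least $1-\beta$,
$$P_j(z)^2\le C\beta^{-1}e^{Cj\delta-|z|}\qquad\text{for all } z \text{ and all } j\le nT .$$
On this event, $p_j(u)\ge\alpha$ implies $|\Psi_j^{-1}(u)|\le C(j\delta+\log(e/(\alpha\beta)))$. Now $|ru-y_0(t_j)|\le Cr|\Psi_j^{-1}(u)|$, while $rj\delta=\varepsilon t_j$ and $r=\varepsilon\ell$. Passing from $(t_j,ru)$ to a general point of $\mathcal C$ adds at most $2Lr$ to the distance. This proves (b). □

*Proof of Theorem 2.* We construct a random $f\in\mathcal F(s,L)$ whose curve passes through $(T,y_*)$, and show that the resulting mixture of laws is close to $\mathbb P_{f_0}$.

Let $J=T/\ell$. Either $J=1$, or $J>1$ and $r=h$. Let $\theta\in(0,1)$ be a small number to be chosen, and put $z_*=\Phi_T^{-1}(y_*)$. By (A4), $|z_*|\le C|y_*-y_0(T)|$. It suffices to prove the conclusion when
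$$|z_*|\le\theta\rho_n(T)=\theta rJ,$$
with $\theta$ a constant if $d\ge3$ and a constant multiple of $\log^{-2}(2+J)$ if $d=2$.

Fix a smooth function $\chi$ on $[0,1]$ that equals $0$ near $0$ and $1$ near $1$. Fix a smooth function $\varphi$ that is supported in $(-1,1)$ and equals $1$ on $[-1/2,1/2]$. Let $U_{l,i}$ be independent and uniform on the unit ball of $\mathbb R^m$. For $\tau\in[0,J]$ define
$$Z(\tau)=\chi(\tau/J)\frac{z_*}{\theta r}+\sum_{l,i}a_l\,\varphi(2^{-l}\tau-i)\,U_{l,i},\qquad 
a_l=\begin{cases}2^{3l/4},&d\ge3,\\ 2^l/\log(2+J),&d=2.\end{cases}$$
The sum is over the integers $l\ge0$ and $i$ for which $[2^l(i-1),2^l(i+1)]\subset[0,J]$. At each $\tau$, at most two terms of each level $l$ are nonzero. Moreover, $\sum_l a_l2^{-l}\le C$ over the levels that occur. So each derivative of $Z$ of positive order is bounded by a constant.

For $t\in[0,T]$ put
$$z(t)=\theta rZ(t/\ell),\qquad y(t)=\Phi_t(z(t)),\qquad e(t)=\Phi_t'(z(t))\,\dot z(t),$$
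where $\Phi_t'$ is the derivative in $z$. Then $y(0)=0$, $y(T)=y_*$ and $\dot y=f_0(t,y)+e$. The function $e$ vanishes near $0$ and $T$. Define
$$f=f_0+\Delta,\qquad \Delta(t,y)=e(t)\,\phi\Big(\frac{y-y(t)}h\Big),$$
with $\Delta=0$ for $t\notin[0,T]$. Since $\phi(0)=1$, the function $y(t)$ solves (2) for this $f$, so $H(\Gamma)$ holds.

Because $\ell\ge h$, we have $|z^{(i)}|\le C\theta\varepsilon h^{1-i}$ for $1\le i\le\lceil s\rceil+1$. By (A4) and the chain rule, $|y^{(i)}|\le Ch^{1-i}$ for $1\le i\le\lceil s\rceil$, and $|e^{(i)}|\le C\theta\varepsilon h^{-i}$ for $0\le i\le\lceil s\rceil$. Therefore
$$|\partial^\mu\Delta|\le C\theta h^{s-|\mu|},\qquad |\mu|\le\lceil s\rceil,$$
for derivatives in all $d$ variables. Treating increments shorter and longer than $h$ separately gives $\Delta\in\mathcal F(s,C\theta)$. Hence $f\in\mathcal F(s,L)$ if $\theta$ is small.

Let $\mathcal L_f=d\mathbb P_f/d\mathbb P_{f_0}$, which exists because $\Delta$ has compact support. Let $\bar{\mathcal L}$ be its average over the variables $U_{l,i}$. Take two independent copies of the construction, marked by subscripts $1$ and $2$. Integrating first over the Gaussian errors and then over the Poisson points gives
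$$\mathbb E_{f_0}\mathcal L_{f_1}\mathcal L_{f_2}=\exp\Big(n\int\big(\exp(\Delta_1\cdot\Sigma^{-1}\Delta_2)-1\big)dx\Big).$$
The integrand is at most $C\theta^2\varepsilon^2$. At time $t$ it is supported in a ball of radius $h$, and it vanishes unless $|y_1(t)-y_2(t)|\le2h$. Since $n\varepsilon^2h^m\ell=1$,
$$\mathbb E_{f_0}\bar{\mathcal L}^2\le\mathbb E\exp(C\theta^2I),\qquad I=\int_0^J1\{|y_1(\ell\tau)-y_2(\ell\tau)|\le2h\}\,d\tau . \tag{13}$$
If $J=1$, the right-hand side is at most $\exp(C\theta^2)$.

Suppose that $J>1$. Then $r=h$, so the event in the definition of $I$ implies
$$E_\tau=\{|Z_1(\tau)-Z_2(\tau)|\le C/\theta\}.$$
Let $0\le\tau'<\tau<J$ and $D=\min(\tau-\tau',J-\tau)$. If $D\ge2$, choose $l\ge0$ with $2^{l+1}\le D<2^{l+2}$, and let $i$ be an integer nearest to $2^{-l}\tau$. The interval $[2^l(i-1),2^l(i+1)]$ lies in $(\tau',J)$. Thus the variable $U_{l,i}$ of the first copy has no effect on $Z_1$ up to time $\tau'$, and it enters $Z_1(\tau)$ with coefficient $a_l$. Given all the other variables, $E_\tau$ has probability at most $(C/(\theta a_l))^m$.

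Define
$$\psi(D)=\begin{cases}\min\{1,\ C(\theta D^{3/4})^{-m}\},&d\ge3,\\ \min\{1,\ C\log(2+J)/(\theta D)\},&d=2,\end{cases}$$
with $C$ so large that $\psi(D)$ bounds this conditional probability for $D\ge2$ and equals $1$ for $D<2$. For $0=\tau_0<\tau_1<\dots<\tau_q<J$, we remove the events one at a time, starting with the last, and obtain
$$\mathbb P(E_{\tau_1}\cap\dots\cap E_{\tau_q})\le\prod_{i=1}^q\big[\psi(\tau_i-\tau_{i-1})+\psi(J-\tau_i)\big].$$
Integrating in the same order gives $\mathbb EI^q/q!\le(2\int_0^J\psi)^q$. By (13),
$$\mathbb E_{f_0}\bar{\mathcal L}^2\le\sum_{q\ge0}\Big(C\theta^2\int_0^J\psi\Big)^q .$$
If $d\ge3$, then $3m/4>1$ and $\int_0^\infty\psi\le C\theta^{-4/3}$. If $d=2$, then $\int_0^J\psi\le C\theta^{-1}\log^2(2+J)$. In every case, $\theta$ can be chosen of the announced size so that $\mathbb E_{f_0}\bar{\mathcal L}^2\le1+\beta^2$.

A test of level $\alpha$ rejects with probability at most $\alpha$ under the mixture. Its power at $f_0$ is therefore at most $\alpha+\mathbb E_{f_0}|\bar{\mathcal L}-1|\le\alpha+\beta$. □

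*Proof of Theorem 3.* Here the constants may also depend on $n$ and $\eta$. Choose $\lambda>0$ so that every $f\in\mathcal F(s,L)$ oscillates by at most $\eta/4$ on squares of side $\lambda$. Cover $[0,T]\times[-LT,LT]$ by a square made of $2^N\times2^N$ cells of side $\lambda$, where $2^N\asymp T$. For a cell $a$, let
$$W_a=\sum_{i\ne i':\ X_i,X_{i'}\in a}V_iV_{i'} .$$
These variables are independent. Their variances are bounded by $C$, since each response occurs at most twice in a term of $W_a^2$. Their means are $\mu_a=(n\int_af)^2\in[0,C]$.

For $0\le l\le N$, let $\mathcal D_l$ be the partition of the large square into dyadic blocks of $2^l\times2^l$ cells. Define
$$M_{aa'}=\sum_{l=0}^N2^{-l}\,1\{a,a'\text{ lie in the same block of }\mathcal D_l\},\qquad S=\sum_{a\ne a'}M_{aa'}W_aW_{a'} .$$
The matrix $M$ is positive semidefinite and has nonnegative entries. It satisfies
$$M_{aa}\le2,\qquad \|M\|\le\sum_{l=0}^N2^{-l}4^l\le2^{N+1},\qquad \sum_{a,a'}M_{aa'}^2\le CN4^N .$$
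For the last bound, note that $M_{aa'}\le2^{1-l}$ if $l$ is the first level at which $a$ and $a'$ share a block. For a given $a$ there are at most $4^l$ such cells $a'$.

Put
$$\mathcal E=\mu\cdot M\mu=\sum_{l=0}^N2^{-l}\sum_{Q\in\mathcal D_l}\Big(\sum_{a\subset Q}\mu_a\Big)^2 .$$
The term $l=N$ shows that $\sum_a\mu_a^2\le C\sum_a\mu_a\le C(2^N\mathcal E)^{1/2}$. Split $S-\mathbb ES$ into its linear and quadratic parts in the variables $W_a-\mu_a$. Since $|M\mu|^2\le\|M\|\mathcal E$, we get
$$\mathbb ES\ge\mathcal E-C(2^N\mathcal E)^{1/2},\qquad \mathrm{Var}\,S\le C2^N\mathcal E+CN4^N . \tag{14}$$

Suppose that $H(\Gamma_T)$ holds. Along a curve that reaches $\Gamma_T$ we have $\int_0^T|f(x(t))|\,dt\ge\eta T$. So $|f(x(t))|\ge\eta/2$ on a set of times of measure at least $\eta T/(2L)$. The curve therefore meets at least $c2^N$ cells on which $f$ has constant sign and $|f|\ge\eta/4$. In each of them $\mu_a\ge c$.

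The curve has length at most $C2^N$, so it meets at most $C2^{N-l}$ blocks of $\mathcal D_l$. By the Cauchy–Schwarz inequality, each level $l$ contributes at least $c2^N$ to $\mathcal E$. Hence $\mathcal E\ge cN2^N$. By (14) and Chebyshev's inequality, $S\ge cN2^N$ with probability $1-O(1/N)$, uniformly over the hypothesis.

If $f=0$, then $\mathbb ES=0$ and $\mathrm{Var}\,S\le CN4^N$. Thus $S\le N^{3/4}2^N$ with probability $1-O(N^{-1/2})$. The test that rejects $H(\Gamma_T)$ when $S\le N^{3/4}2^N$ has the required properties. □
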